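# Local convergence of least-change secant update methods at a class of singular roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theories of Dennis and Walker and of Martínez require a nonsingular Jacobian at the root. We extend Martínez's theory to roots $x_*$ at which the null space of the Jacobian is spanned by one vector $v$ and $F(x_*+tv)=t^md+o(t^m)$, with $m>1$ and $d$ outside the range of the Jacobian. Consider any method of the theory that satisfies the secant equation and can represent the Jacobian at $x_*$. If it starts in an explicit region along $v$, with a nearby initial matrix suitably scaled along $v$, it converges with Q-factor exactly the root in $(0,1)$ of $r^m+r^{m-1}=1$. A similar result holds for DFP and BFGS in the symmetric case. When $m$ is the degree of the first nonlinear term of $F$, a class including the Broyden, Schubert, PSB, sparse symmetric, DFP and BFGS methods, started with the exact Jacobian, converges at this rate from a set of density one.

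## 1. Introduction

A quasi-Newton method for a system $F(x)=0$, $F:\mathbb R^n\to\mathbb R^n$, replaces the Jacobian $J(x_k)$ in Newton's iteration by a cheaper matrix:

$$x_{k+1}=x_k-B_k^{-1}F(x_k).\tag{1.1}$$

Usually the next matrix satisfies the secant equation

$$B_{k+1}s_k=y_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=F(x_{k+1})-F(x_k).\tag{1.2}$$

Least-change secant update methods meet (1.2) by the smallest admissible correction.

Their local analysis rests on bounded deterioration [1] and was unified by Dennis and Walker [4]. Martínez [12] applied the least-change principle to a parameter that determines $B_k$, and so included partitioned, factored and secant/finite-difference updates. In [13] he showed that his theory contains that of [4]. Its central result [13, Theorems 2.1 and 2.6] gives local convergence at an "ideal" rate, which is superlinear if the method can represent $J(x_*)$. Explicit superlinear rates have since been found for particular updates [10, 15]. All these results assume that $J(x_*)$ is nonsingular.

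At singular roots, Newton's method has been studied by Reddien [14], by Griewank [7], who obtained domains of convergence of density one, and by many others. The perturbation theory of [8] requires $B_k-J(x_k)\to0$, which secant updates do not provide.

The closest earlier results concern Broyden's first method at a simple fold, where the null space is a line and the second derivative along it is nondegenerate. Decker and Kelley [3] proved convergence with factor $(\sqrt5-1)/2$ from a narrow cone, for $B_0$ within $O(|x_0-x_*|)$ of $J(x_0)$, and closer along the null line. Mannel [11] obtained a domain of density one by taking a Newton-like step first and then choosing a new matrix. He also gave numerical evidence for singularities of higher order. Other methods are discussed and tested in [2]. Jin, Ren, Ho and Mokhtari [9] found the rate of BFGS on powers of $|Ax-b|$, where the iterates remain on a line. We know of no theorem at singular roots for the general classes of [4] or [13].

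In this paper we prove one. Suppose that $\ker J(x_*)$ is spanned by $v$ and that

$$F(x_*+tv)=t^md+o(t^m),\qquad m>1,\quad d\notin\operatorname{range}J(x_*).$$

Let $r_m\in(0,1)$ be defined by

$$r_m^m+r_m^{m-1}=1.$$

This is the known factor of the scalar secant method at a root of multiplicity $m$ [5]. We have $r_2\approx0.618$, $r_3\approx0.755$, and $r_m\to0$ as $m\downarrow1$. We show that $r_m$ takes the place of the ideal rate of [13], whatever the dimension, the norms and the structure imposed on the matrices. Beyond the displayed expansion, only the Hölder condition of [13] is needed. The reason is that, near the null line, the secant equation alone determines $B_kv$ accurately enough, while bounded deterioration controls the other directions.

In §2 we state the assumptions, and in §3 we study arbitrary secant iterations. In §4 we prove the main result, Theorem 4.2, and a counterpart of [13, Theorem 2.5]. In §5 we treat DFP and BFGS. In §6 we obtain domains of density one, with no preliminary step, for a broad class of updates when $m$ is the degree of the first nonlinear term of $F$. In §7 we show that convergence from a full neighborhood is false, and that the shape of our starting region and our rank conditions are needed. We do not treat methods with a positive ideal rate, or the fixed-scale inverse updates of [13, §4], which cannot represent a singular matrix.

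*Notation.* $|\cdot|$ is the Euclidean norm or its operator norm. We write $J_*=J(x_*)$, $e_k=x_k-x_*$ and $\sigma(x,z)=\max\{|x-x_*|,|z-x_*|\}$. The letter $c$ denotes constants that may change from line to line.

## 2. Martínez's framework at a singular root

Let $F\in C^1(\Omega)$, with $\Omega\subset\mathbb R^n$ open and convex. Let $X$ be a finite-dimensional space, $D\subset X$ an open set, and $\varphi:\Omega\times D\to\mathbb R^{n\times n}$ a continuous function. For $x,z\in\Omega$ we are given a linear manifold $V(x,z)\subset X$ and an inner-product norm $\|\cdot\|_{xz}$. The algorithm of [12, 13] is (1.1) with

$$B_k=\varphi(x_k,E_k),\qquad E_{k+1}=\operatorname*{argmin}_{E\in V(x_k,x_{k+1})}\|E-E_k\|_{x_kx_{k+1}}.\tag{2.1}$$

**Assumption 1.** $F(x_*)=0$, and $|J(x)-J_*|\le L|x-x_*|^p$ on $\Omega$ for some $L,p>0$.

**Assumption 2.** There is $E_*\in D$ with $\varphi(x_*,E_*)=J_*$.

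**Assumption 3.** For a fixed inner-product norm $\|\cdot\|$ and all $x,z\in\Omega$, there is $E(x,z)\in V(x,z)$ with $\|E(x,z)-E_*\|\le c_1\sigma(x,z)^p$.

**Assumption 4.** Each of the norms $\|\cdot\|$ and $\|\cdot\|_{xz}$ is at most $1+c_2\sigma(x,z)^q$ times the other, where $q>0$.

**Assumption 5.** $\varphi(z,E)(z-x)=F(z)-F(x)$ for all $x,z\in\Omega$ and $E\in V(x,z)\cap D$.

If $J_*$ is nonsingular, these assumptions give local superlinear convergence by [13, Theorem 2.6]. We replace nonsingularity by the following condition.

**Assumption 6.** The null space of $J_*$ is spanned by a unit vector $v$, and there are a real number $m>1$ and a vector $d\notin\operatorname{range}J_*$ such that

$$F(x_*+tv)=t^md+o(t^m)\qquad(t\downarrow0).\tag{2.2}$$

We call the root *two-sided* if $m$ is an integer and (2.2) holds for both signs of $t$. This is automatic for integer $m$ if $F\in C^m$.

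*Examples.* Put $\bar J(x,z)=\int_0^1J(x+\theta(z-x))\,d\theta$. Let $C$ be a continuous "computed part" satisfying the Hölder condition of Assumption 1. Let $\mathcal A$ be a linear manifold of matrices containing every $\bar J(x,z)-C(z)$. The fixed-scale direct method of [4] with

$$\varphi(x,E)=C(x)+E,\qquad V(x,z)=\{E\in\mathcal A:(C(z)+E)(z-x)=F(z)-F(x)\}\tag{2.3}$$

satisfies Assumptions 2–5, with $E(x,z)=\bar J(x,z)-C(z)$. Taking $C=0$ and the Frobenius norm gives the Broyden, Schubert, PSB and sparse symmetric methods. The generalized Secant-Finite Difference and Hart–Soul methods also satisfy Assumptions 2–5, the latter under the Hölder condition on its diagonal factors. The verifications in [13, §§5–6] do not use nonsingularity.

Neither does the standard bounded deterioration estimate, which we recall.

**Lemma 2.1.** *Under Assumptions 3 and 4, with $\sigma_j=\sigma(x_j,x_{j+1})$,*

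$$\|E_k-E_*\|\le\exp\Big(2c_2\sum_{j<k}\sigma_j^q\Big)\Big(\|E_0-E_*\|+2c_1\sum_{j<k}\sigma_j^p\Big).$$

*Proof.* The projection in (2.1) does not increase the $\|\cdot\|_{x_jx_{j+1}}$-distance to $E(x_j,x_{j+1})$. Hence

$$\|E_{j+1}-E_*\|\le(1+c_2\sigma_j^q)^2\big(\|E_j-E_*\|+2c_1\sigma_j^p\big),$$

and the result follows by induction. $\square$

Let $\psi$ be the vector with $\psi^TJ_*=0$ and $\psi^Td=1$. We write

$$e_k=t_kv+u_k\quad(u_k\perp v),\qquad \rho_k=\frac{t_k}{t_{k-1}},\qquad a_k=\frac{|u_k|}{|t_k|^m}.$$

Unless the root is two-sided, we consider only points with $t_k>0$. Integrating $J$ from $x_*+t_kv$ to $x_k$ gives, near $x_*$,

$$|F(x_k)-t_k^md-J_*u_k|\le\omega(|t_k|)\,|t_k|^m+L|e_k|^p|u_k|,\tag{2.4}$$

where $\omega$ is nondecreasing and $\omega(0+)=0$.

We say that a sequence *converges at the secant rate* if $x_k\to x_*$, $\rho_k\to r_m$ and $a_k\to0$. In that case $e_k/t_k\to v$ and $F(x_k)/t_k^m\to d$. Therefore, in every norm,

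$$\lim_{k\to\infty}\frac{|e_{k+1}|}{|e_k|}=r_m,\qquad\lim_{k\to\infty}\frac{|F(x_{k+1})|}{|F(x_k)|}=r_m^m.$$

## 3. Secant iterations near a singular root

This section uses only Assumptions 1 and 6. For the scalar function $t^m$, the secant method gives $\rho_{k+1}=f(\rho_k)$, where

$$f(\rho)=\frac{1-\rho^{m-1}}{1-\rho^m}.$$

The function $f$ maps $(0,1)$ into itself and fixes $r_m$. For a two-sided root, let $G$ be the set of real numbers whose orbit under $f$ enters $(0,1)$ without meeting $\{-1,0,1\}$. Otherwise let $G=(0,1)$. In both cases $G$ is open and $f(G)\subset G$.

The scalar iteration has been studied for integer $m$ in [5, 6, 9, 16]. We prove the facts we need, including stability under perturbations.

**Lemma 3.1.** (a) *Let $I_0\subset G$ be compact. There are a compact set $I\subset G$ and constants $\theta>0$, $c_3\ge1$, $r_1\in(0,1)$ such that every finite or infinite sequence with $\rho_1\in I_0$ and $|\rho_{k+1}-f(\rho_k)|\le\theta$ satisfies*

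$$\rho_k\in I,\qquad|\rho_1\cdots\rho_k|\le c_3r_1^k.$$

*If also $\rho_{k+1}-f(\rho_k)\to0$, then $\rho_k\to r_m$. If $I_0\subset(0,1)$, we may take $I\subset(0,1)$.*

(b) *For a two-sided root, $(-1,0)\subset G$ and $\mathbb R\setminus G$ is countable.*

*Proof.* (a) Let $g(z)=z/(e^z-1)$ for $z>0$. This function decreases, while $g(z)+z/2=(z/2)\coth(z/2)$ increases. Thus $-\frac12\le g'\le0$. For $\rho=e^{-\ell}\in(0,1)$,

$$\frac{d\log f}{d\log\rho}=\frac{g(m\ell)-g((m-1)\ell)}{\ell}\in\left[-\tfrac12,0\right].$$

Consequently

$$|\log(f(\rho)/r_m)|\le\tfrac12|\log(\rho/r_m)|\qquad(0<\rho<1).\tag{3.1}$$

Choose $\kappa>0$ so that $I_*=[r_me^{-\kappa},r_me^{\kappa}]\subset(0,1)$. The interior of $I_*$ is invariant, and every orbit in $G$ enters it. By compactness, it contains $f^N(I_0)$ for some $N$.

Let $I$ be a compact neighborhood in $G$ of $I_*\cup\bigcup_{j=0}^Nf^j(I_0)$, chosen in $(0,1)$ if $I_0\subset(0,1)$. For small $\theta$, uniform continuity shows that $\rho_1,\dots,\rho_N\in I$ and $\rho_{N+1}\in I_*$. By (3.1), if $\theta$ is small, all later terms remain in $I_*$. The product bound follows with $r_1=\max I_*$. If the perturbations tend to zero, (3.1) shows that $\limsup|\log(\rho_k/r_m)|$ is at most half of itself, and so is zero.

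(b) If $\rho>1$, then $f(\rho)\in(0,1)$. If $-1<\rho<0$, then $f(\rho)>0$ and $f(\rho)\ne1$. Both intervals therefore lie in $G$. Only countably many orbits meet $\{-1,0,1\}$, because $f$ is a nonconstant rational function.

It remains to consider orbits that stay in $(-\infty,-1)$. For odd $m$ there are none, since $|f|<1$ there. For even $m$, put

$$h(a)=-f(-a)=\frac{a^{m-1}+1}{a^m-1},\qquad a>1.$$

The inequality $h(a)>1$ forces $a<2$, and on $(1,2)$,

$$-\frac{d\log h}{d\log a}=\frac{ma^m}{a^m-1}-\frac{(m-1)a^{m-1}}{a^{m-1}+1}\ge1+m2^{-m}.$$

Two distinct orbits of $h$ cannot both stay in $(1,2)$, so there is at most one such orbit. $\square$

The next lemma describes one step in terms of the vector $B_kv$.

**Lemma 3.2.** *For each $K\ge1$ there are $c>0$ and $\gamma_0\in(0,1]$ with the following property. Suppose that $t_k\ne0$, $|u_k|\le|t_k|$, and*

$$\max\{|t_k|^p,|B_k-J_*|\}\le\Delta\le\gamma_0.$$

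*Put $b=B_kv/t_k^{m-1}$, $\beta=\psi^Tb$ and $\nu=\omega(|t_k|)+\Delta a_k$. If $|b|\le K$ and $|\beta|\ge1/K$, then $B_k$ is nonsingular, and (1.1) gives*

$$\Big|\rho_{k+1}-1+\frac1\beta\Big|\le c\big(\nu+\Delta|b-\beta d|\big),\qquad\frac{|u_{k+1}|}{|t_k|^m}\le c\big(\nu+|b-\beta d|\big).$$

*Proof.* The map $(\lambda,w)\mapsto\lambda b+J_*w$ from $\mathbb R\times v^\perp$ to $\mathbb R^n$ has an inverse bounded in terms of $K$. Indeed, applying $\psi^T$ determines $\lambda$, and $J_*$ is injective on $v^\perp$. For small $\gamma_0$ the same holds for

$$(\lambda,w)\mapsto\lambda b+B_kw=B_k(\lambda t_k^{1-m}v+w).$$

In particular, $B_k$ is nonsingular.

Divide the identity $B_ke_{k+1}=B_ke_k-F(x_k)$ by $t_k^m$ and use (2.4). With $w=u_{k+1}/t_k^m$, we obtain $\rho_{k+1}b+B_kw=b-d+O(\nu)$. Setting $\lambda=\rho_{k+1}-1+1/\beta$, this becomes

$$\lambda b+B_kw=(b-\beta d)/\beta+O(\nu).$$

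The bound on $w$ follows. Applying $\psi^T$ gives $\lambda\beta=O(\nu+\Delta|w|)$, which yields the bound on $\lambda$. $\square$

We now add the secant equation.

**Lemma 3.3.** *Let $I_0\subset G$ be compact, and take $I,c_3,r_1$ from Lemma 3.1. There is $\gamma_1\in(0,1]$ with the following property. Let $x_0,x_1$ and $\Delta$ satisfy*

$$\rho_1\in I_0,\quad|u_0|\le|t_0|,\quad|u_1|\le|t_1|,\quad0<|t_0|^p\le\Delta,\quad\Delta\max\{1,a_0,a_1\}\le\gamma_1.\tag{3.2}$$

*Continue by (1.1) for $k\ge1$. For as long as the matrices satisfy*

$$B_ks_{k-1}=y_{k-1},\qquad|B_k-J_*|\le\Delta,\tag{3.3}$$

*they are nonsingular, and all the points obtained lie in $\Omega$ and satisfy*

$$|e_j|\le2c_3r_1^j|t_0|\ \ (j\ge0),\qquad\rho_j\in I\ \ (j\ge1),\qquad a_j\le1\ \ (j\ge2).\tag{3.4}$$

*If (3.3) holds for all $k\ge1$, the sequence converges at the secant rate.*

*Proof.* Suppose inductively that $\rho_1,\dots,\rho_k$ is a sequence as in Lemma 3.1(a), that $|u_j|\le|t_j|$ for $j\le k$, and that $a_j\le1$ for $2\le j\le k$. Then $|t_j|\le c_3r_1^j|t_0|$, so (3.4) holds up to index $k$. These points lie in $\Omega$ if $\gamma_1$ is small. Put

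$$\nu_k=\omega(\max\{|t_{k-1}|,|t_k|\})+\Delta(a_{k-1}+a_k)\le\omega(c_3\gamma_1^{1/p})+2\gamma_1.$$

Since $\rho_k\in I$, the numbers $|t_{k-1}|$, $|t_k|$ and $|t_k-t_{k-1}|$ are comparable. By (3.3) and (2.4),

$$(t_k-t_{k-1})B_kv=(t_k^m-t_{k-1}^m)d+O(\nu_k|t_k|^m).$$

Equivalently,

$$\frac{B_kv}{t_k^{m-1}}=\frac{d}{1-f(\rho_k)}+O(\nu_k).$$

On $I$, the function $|1-f|$ is bounded above and away from zero. So, for small $\gamma_1$, Lemma 3.2 applies with $c_3^p\Delta$ in place of $\Delta$, with $K$ determined by $I$, and with $|b-\beta d|=O(\nu_k)$. It gives

$$|\rho_{k+1}-f(\rho_k)|+|u_{k+1}|/|t_k|^m\le c\nu_k.$$

For small $\gamma_1$ the right-hand side is at most $\theta$. Then $\rho_{k+1}\in I$ is bounded away from zero, and

$$|\rho_{k+1}-f(\rho_k)|+a_{k+1}\le c_4\nu_k,\tag{3.5}$$

where $c_4$ is independent of $k$, $\Delta$ and $\gamma_1$. Reducing $\gamma_1$ once more gives $a_{k+1}\le1$ and $|u_{k+1}|\le|t_{k+1}|^m\le|t_{k+1}|$. This completes the induction.

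Finally, take $2c_4\gamma_1<1$. If (3.3) always holds, then $t_k\to0$, and (3.5) gives $\limsup a_k\le2c_4\Delta\limsup a_k$. Hence $a_k\to0$ and $\nu_k\to0$. Lemma 3.1(a) now gives $\rho_k\to r_m$. $\square$

## 4. Local convergence of the least-change secant update methods

Throughout this section Assumptions 1–6 hold. Define

$$\mu(\tau)=\tau+\sup\{|\varphi(x,E)-J_*|:\ |x-x_*|^p\le\tau,\ \|E-E_*\|\le\tau\},$$

with $\mu(\tau)=\infty$ if these pairs $(x,E)$ do not all lie in $\Omega\times D$. Then $\mu(0+)=0$. In all the examples of §2, $\mu(\tau)=O(\tau)$.

**Lemma 4.1.** *For each compact $I_0\subset G$ there is $c_0\ge1$ with the following property. Put*

$$\Delta_0=\mu\big(c_0(\|E_0-E_*\|+|t_0|^p)\big).\tag{4.1}$$

*If the first step of (1.1), (2.1) is defined and (3.2) holds with $\Delta=\Delta_0$, then the whole sequence is well defined, satisfies (3.4), and converges at the secant rate.*

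*Proof.* If (3.4) holds up to index $k\ge1$, then $\sigma_j\le2c_3r_1^j|t_0|$ for $j<k$. Since $|t_0|\le1$, Lemma 2.1 gives

$$\max\{|e_k|^p,\|E_k-E_*\|\}\le c_0(\|E_0-E_*\|+|t_0|^p),$$

with $c_0$ independent of $k$ and of the starting data. Thus $(x_k,E_k)\in\Omega\times D$ and $|B_k-J_*|\le\Delta_0$. Assumption 5 gives the secant equation. Hence (3.3) holds, and Lemma 3.3 extends (3.4) to index $k+1$. The result follows by induction and the last assertion of that lemma. $\square$

We can now prove the main result.

**Theorem 4.2.** *Let Assumptions 1–6 hold and let $K\ge2$. There are positive constants $\varepsilon,\delta,\gamma,c_0,K_1$ and $r\in(0,1)$ such that the following holds, with $\Delta_0$ given by (4.1). If*

$$0<t_0\le\varepsilon,\qquad|u_0|\le t_0,\qquad\|E_0-E_*\|\le\delta,\tag{4.2}$$

$$\Delta_0|u_0|\le\gamma t_0^m,\tag{4.3}$$

$$|B_0v|\le Kt_0^{m-1},\qquad\psi^TB_0v\ge(1+1/K)\,t_0^{m-1},\tag{4.4}$$

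*then the sequence generated by (1.1), (2.1) is well defined and satisfies*

$$|e_{k+1}|\le r|e_k|,\qquad t_{k+1}>0,\qquad a_{k+1}\le K_1\qquad(k\ge0).\tag{4.5}$$

*It converges at the secant rate. In particular,*

$$\lim_{k\to\infty}\frac{|x_{k+1}-x_*|}{|x_k-x_*|}=r_m.$$

*Proof.* Put $b=B_0v/t_0^{m-1}$ and $\beta=\psi^Tb$. By (4.4), $1+1/K\le\beta\le K|\psi|$. Choose a compact interval $I_0\subset(0,1)$ whose interior contains $1-1/\beta$ for all such $\beta$. Take $c_0$ from Lemma 4.1.

If $\varepsilon$ and $\delta$ are small, then so is $\Delta_0$. Lemma 3.2 then applies with $k=0$, $\Delta=\Delta_0$ and $\nu\le\omega(\varepsilon)+\gamma$. For small $\gamma,\varepsilon,\delta$, it shows that $B_0$ is nonsingular, $\rho_1\in I_0$, and $a_1\le K_1$. Here $K_1\ge1$ is independent of $\gamma,\varepsilon,\delta$.

Take $\gamma\le\gamma_1$, and reduce $\varepsilon,\delta$ so that $\Delta_0K_1\le\gamma_1$ and $K_1\varepsilon^{m-1}\le1$. Then (3.2) holds, and Lemma 4.1 gives (3.4) and convergence at the secant rate. Since $I\subset(0,1)$, all $t_k$ are positive, and

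$$\frac{|e_{k+1}|}{|e_k|}\le\frac{t_{k+1}+|u_{k+1}|}{t_k}\le(\max I)(1+K_1\varepsilon^{m-1}).$$

The last expression is less than one for small $\varepsilon$. $\square$

*Remarks.* The conditions can be met by every method satisfying the assumptions. Take $x_0=x_*+t_0v$ and $E_0=E(x_*+2t_0v,x_0)$. Assumption 5 gives $B_0v=(2^m-1)t_0^{m-1}(d+o(1))$. So, for large $K$ and small $t_0$, conditions (4.2)–(4.4) hold on a neighborhood of this pair.

The tolerance $\delta$ does not shrink with $t_0$. Only $B_0v$ must be scaled to the starting point. If $m=2$, $p=1$, $\mu(\tau)=O(\tau)$ and $\|E_0-E_*\|=O(t_0)$, then (4.3) allows a cone around $v$. For Broyden's method, this special case recovers the convergence and rate of [3], in the form stated in [11, Theorem 2.3].

The next theorem corresponds to [13, Theorem 2.5]. Like that result, it assumes linear convergence. It places no restriction on the direction of $e_0$ or the scale of $B_0v$.

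**Theorem 4.3.** *Let Assumptions 1–6 hold at a two-sided root, and let $0<r'<r<1$. There are $\varepsilon,\delta>0$ with the following property. Suppose that $|e_0|\le\varepsilon$, $\|E_0-E_*\|\le\delta$, and (1.1), (2.1) generates an infinite sequence with $0<|e_{k+1}|\le r|e_k|$ for all $k$. Then either $\limsup|e_k|^{1/k}\le r'$, or the sequence converges at the secant rate. In particular, if $r'\le r_m$, then $\limsup|e_k|^{1/k}\le r_m$.*

*Proof.* Let $\Delta>0$ be small. By Lemma 2.1, we can choose $\varepsilon,\delta$ so that $Z_k=B_k-J_*$ satisfies $|Z_k|\le\Delta$ for all $k$. The constants below do not depend on $\Delta$.

Put $R_k=F(x_k)-J_*u_k$. By (2.4), $|R_k|\le c|e_k|^m+\Delta|u_k|$ for large $k$. Equations (1.1) and (1.2) give

$$J_*u_{k+1}=-R_k-Z_ks_k,\qquad Z_ks_{k-1}=R_k-R_{k-1}.$$

Splitting the steps along $v$ and $v^\perp$, we find

$$|s_{k-1}|\,|Z_kv|\le|R_k|+|R_{k-1}|+2\Delta|u_k-u_{k-1}|,$$

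$$|Z_ks_k|\le|s_k|\,|Z_kv|+\Delta|u_{k+1}-u_k|.$$

Also $|s_k|\le2|s_{k-1}|/(1-r)$. Hence, for small $\Delta$ and large $k$,

$$|u_{k+1}|\le c\Delta(|u_k|+|u_{k-1}|)+c|e_{k-1}|^m.\tag{4.6}$$

Suppose that $\limsup|e_k|^{1/k}>r'$. Then $M_k=\max_{j\le k}|e_j|(r')^{-j}$ tends to infinity. Put $U_k=|u_k|(r')^{-mk}$. For small $\Delta$, (4.6) gives

$$U_{k+1}\le\tfrac14(U_k+U_{k-1})+cM_k^m$$

for large $k$. Since $M_k$ increases to infinity, it follows that $\max\{U_{k-1},U_k\}\le2cM_k^m$ for all large $k$.

There are infinitely many $k$ with $M_k=|e_k|(r')^{-k}$. For large such $k$,

$$r'\le|e_k|/|e_{k-1}|\le r,\qquad|u_j|\le c|e_j|^m\quad(j=k-1,k).$$

Thus $|t_j|/|e_j|$ is close to one for $j=k-1,k$, and $a_{k-1},a_k\le A$, with $A\ge1$ independent of $\Delta$. Moreover, $\rho_k$ belongs to

$$I_0=\{\rho:\ r'/2\le|\rho|\le(1+r)/2\},$$

which is a compact subset of $G$ by Lemma 3.1(b). If $\Delta A\le\gamma_1$, Lemma 3.3 applies to the sequence starting at $x_{k-1},x_k$. $\square$

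## 5. Local convergence of the DFP and BFGS methods

In [13] the rescaled methods are analyzed in norms weighted by $J_*$ or its inverse. These degenerate at a singular root, so we bound the updates directly.

Let Assumptions 1 and 6 hold, and let $J_*$ be symmetric. Then $v^Td\ne0$ and $\psi=v/(v^Td)$. For symmetric $B_0$ and $z_k=B_ks_k$, consider

$$B_{k+1}=B_k+\frac{y_ky_k^T}{s_k^Ty_k}-\frac{z_kz_k^T}{s_k^Tz_k}+\vartheta_k(s_k^Tz_k)w_kw_k^T,\qquad w_k=\frac{y_k}{s_k^Ty_k}-\frac{z_k}{s_k^Tz_k}.\tag{5.1}$$

The parameters $\vartheta_k$ lie in a fixed bounded interval. The choices $0$ and $1$ give BFGS and DFP. All these updates satisfy (1.2).

**Lemma 5.1.** *For each compact $I_0\subset G$ and each $A\ge1$ there is $\varepsilon_1>0$ with the following property. If the first step is defined and*

$$\rho_1\in I_0,\qquad a_0,a_1\le A,\qquad0<|t_0|\le\varepsilon_1,\qquad|B_0-J_*|\le\varepsilon_1,$$

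*then (1.1), (5.1) is well defined, satisfies (3.4), and converges at the secant rate. Moreover, $|B_{k+1}-B_k|\le c|t_k|^{m-1}$.*

*Proof.* Put $\Delta=\gamma_1/A$. For small $\varepsilon_1$, (3.2) holds. Suppose that (3.4) holds up to index $k+1$. Then

$$s_k=(\rho_{k+1}-1)t_kv+O(|t_k|^m).$$

Since $z_k=-F(x_k)$ and $v^TJ_*=0$, (2.4) gives $|y_k|+|z_k|\le c|t_k|^m$ and

$$s_k^Tz_k=t_k^{m+1}\big[(1-\rho_{k+1})v^Td+o(1)\big],$$

$$s_k^Ty_k=t_k^{m+1}\big[(1-\rho_{k+1})(1-\rho_{k+1}^m)v^Td+o(1)\big].$$

The $o(1)$ terms tend to zero with $\varepsilon_1$, uniformly in $k$. Both denominators in (5.1) are therefore comparable in modulus to $|t_k|^{m+1}$. So the update is defined, and $|B_{k+1}-B_k|\le c|t_k|^{m-1}$.

Summing these bounds gives $|B_{k+1}-J_*|\le\varepsilon_1+c\varepsilon_1^{m-1}\le\Delta$ for small $\varepsilon_1$. Lemma 3.3 continues the induction and gives the rate. $\square$

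**Theorem 5.2.** *Let Assumptions 1 and 6 hold, with $J_*$ symmetric, and let $K\ge2$. There are $\varepsilon,\delta>0$ such that, if $B_0$ is symmetric, (4.4) holds, and*

$$0<t_0\le\varepsilon,\qquad|u_0|\le Kt_0^m,\qquad|B_0-J_*|\le\delta,$$

*then (1.1), (5.1) is well defined and converges at the secant rate. The matrices $B_k$ also converge.*

*Proof.* Choose $I_0$ as in the proof of Theorem 4.2. For small $\varepsilon,\delta$, Lemma 3.2 with $\Delta=\delta+\varepsilon^p$ shows that the first step is defined, that $\rho_1\in I_0$, and that $a_1$ is bounded in terms of $K$. Now apply Lemma 5.1. Its bound on the updates is summable. $\square$

*Remark.* Let $F=\nabla g$, where $g\in C^4$ is convex. Suppose that the null space of the Hessian at the minimizer $x_*$ is spanned by $v$, and that $D^4g(x_*)[v,v,v,v]>0$. The nonnegative function $v^T\nabla^2g(x)v$ vanishes at $x_*$, so $D^3g(x_*)[v,v,\cdot]=0$. Hence Assumption 6 holds with $m=3$. In the region of Theorem 5.2, the choice $B_0=\nabla^2g(x_0)$ gives $B_0v=3t_0^2(d+o(1))$, which satisfies (4.4) for large $K$. From these starting points, BFGS and DFP converge with factor $r_3\approx0.755$.

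## 6. Convergence from almost every direction

The regions above lie along the null line. For the usual methods, we now show that the first step reaches such a region from almost every direction. This plan follows Griewank's treatment of Newton's method [7], also used in [11]. Here the matrix is not reinitialized, so we must follow its first update as well.

Say that a map *has an expansion of degree $j$* at a point if its increment is a homogeneous polynomial of degree $j$, possibly zero, plus a remainder $o(|h|^j)$, where $h$ is the increment of the argument.

**Assumption 7.** The number $m\ge2$ in Assumption 6 is an integer, and

$$J(x_*+e)=J_*+P'(e)+o(|e|^{m-1})$$

for a homogeneous polynomial map $P$ of degree $m$.

Then $F(x_*+e)=J_*e+P(e)+o(|e|^m)$. The root is two-sided, $d=P(v)$, and Assumption 1 holds near $x_*$ with $p=m-1$. The case $m=2$ is the simple fold. An example with $m=3$ is $F(x)=Mx-\lambda(\sin x_i)_{i=1}^n$ at the origin, where $\lambda\ne0$ is a simple eigenvalue of the symmetric matrix $M$.

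**Assumption 8.** The norms $\|\cdot\|_{xz}$ all equal $\|\cdot\|$, $D=X$, and

$$\varphi(x,E)=C(x)+\Lambda E,\qquad V(x,z)=E(x,z)+\ker T(z-x).$$

Here $\Lambda$ is linear, and $T(s):X\to\mathbb R^l$ is linear and depends linearly on $s$. The maps $C$ and $E(\cdot,\cdot)$ have expansions of degree $m-1$ at $x_*$ and $(x_*,x_*)$, with polynomial parts $\hat C$ and $\hat E$. Finally, $\varphi(x,E(x,x))=J(x)$.

Under Assumption 7, the methods (2.3) satisfy Assumption 8 whenever $C$ has such an expansion. To see this, translate $\mathcal A$ to its parallel subspace, take this subspace as $X$, and put $T(s)E=Es$. The generalized Secant-Finite Difference method also qualifies. In the notation of [13, §5], take $T(s)E=(E^js^j)_j$ and use the averages $\tilde J_j(x,z)$ for $E(x,z)$. The generalized Hart–Soul method qualifies if its diagonal factors have expansions of degree $m-1$.

**Theorem 6.1.** *Let Assumptions 1, 6 and 7 hold, with $p=m-1$. Put $x_0=x_*+\varepsilon\xi$, and consider either of the following cases.*

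(i) *The method is (1.1), (2.1), Assumptions 2–5 and 8 hold, $\mathcal H$ is any subspace of $X$, and $E_0=E(x_0,x_0)+\varepsilon^{m-1}H$ with $H\in\mathcal H$.*

(ii) *The method is (1.1), (5.1), $n\ge2$, $J(x)$ is symmetric, $\mathcal H$ is any subspace of the symmetric matrices, and $B_0=J(x_0)+\varepsilon^{m-1}H$ with $H\in\mathcal H$.*

*There is an open set $W\subset\mathbb R^n\times\mathcal H$, with complement of measure zero, having the following property. For each compact $W_0\subset W$ there is $\varepsilon_0>0$ such that the method is well defined and converges at the secant rate whenever $(\xi,H)\in W_0$ and $0<\varepsilon\le\varepsilon_0$.*

*In particular, with the exact initialization $H=0$, the method converges at the secant rate from a set of points $x_0$ of density one at $x_*$.*

*Proof.* We first compute one step at scale $\varepsilon$. Let $x=x_*+\varepsilon\eta$ and $B=J_*+\varepsilon^{m-1}\hat B$, where $\eta$ and $\hat B$ are bounded and $|\psi^T\hat Bv|$ is bounded away from zero. Write the next point as $x_*+\varepsilon\tau v+\varepsilon^mw$, with $w\perp v$. The equation for the step is

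$$\tau\hat Bv+J_*w+\varepsilon^{m-1}\hat Bw=\hat B\eta-P(\eta)+o(1).$$

As in Lemma 3.2, its left-hand side has a uniformly bounded inverse for small $\varepsilon$. Hence $B$ is nonsingular, and

$$w=O(1),\qquad\tau=\frac{\psi^T(\hat B\eta-P(\eta))}{\psi^T\hat Bv}+o(1).\tag{6.1}$$

All the estimates that follow are uniform on compact sets where the stated nonvanishing conditions hold.

*The first step.* We have $B_0=J_*+\varepsilon^{m-1}(\hat B_0+o(1))$ with $\hat B_0=P'(\xi)+\Lambda H$, where $\Lambda$ is the identity in case (ii). Define

$$\beta_0=\psi^T\hat B_0v,\qquad\tau_1=\frac{\psi^T(\hat B_0\xi-P(\xi))}{\beta_0},\qquad\zeta=\tau_1v,\qquad\hat s=\zeta-\xi.$$

These are rational functions of $(\xi,H)$. At $(v,0)$, Euler's identity gives $\beta_0=m$ and $\tau_1=\kappa:=1-1/m$. So neither function vanishes identically. Where $\beta_0\ne0$, (6.1) yields

$$t_1=\varepsilon(\tau_1+o(1)),\qquad u_1=O(\varepsilon^m),\qquad s_0=\varepsilon(\hat s+o(1)).$$

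*The first update in case (i).* Let $Q(s)$ be the orthogonal projection onto $\ker T(s)$. Choose a minor $\pi(s)$ of $T(s)$ of largest order among those that are not identically zero. Let $T_0(s)$ consist of the corresponding rows. Where $\pi(s)\ne0$,

$$Q(s)=\mathrm{Id}-T_0(s)^*\big(T_0(s)T_0(s)^*\big)^{-1}T_0(s),$$

so $Q$ is rational and continuous there. If $T\equiv0$, take $\pi=1$.

The function $\pi(\hat s)$ is not identically zero. Indeed, for $H=0$, the component of $\hat s$ in $v^\perp$ is minus that of $\xi$, and $\hat s=-tv/m$ when $\xi=tv$. The derivative of $\xi\mapsto\hat s$ at $v$ is therefore nonsingular, and the image of this map has interior points.

Now $E_1=E(x_0,x_1)+Q(s_0)(E_0-E(x_0,x_1))$, and $Q(s_0)=Q(s_0/\varepsilon)$. Where $\pi(\hat s)\ne0$, it follows that $E_1\to E_*$ and $B_1=J_*+\varepsilon^{m-1}(\hat B_1+o(1))$, with

$$\hat B_1=\hat C(\zeta)+\Lambda\big[\hat E(\xi,\zeta)+Q(\hat s)\big(\hat E(\xi,\xi)+H-\hat E(\xi,\zeta)\big)\big].$$

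This matrix is rational in $(\xi,H)$. It is bounded near $(v,0)$, because $Q$ is an orthogonal projection. The secant equation gives $\hat B_1\hat s=P(\zeta)-P(\xi)$. As $(\xi,H)\to(v,0)$ within the dense set where $\hat B_1$ is defined, we have $\hat s\to(\kappa-1)v$, and hence

$$\beta_1:=\psi^T\hat B_1v\longrightarrow\frac{1-\kappa^m}{1-\kappa}>1.$$

*The first update in case (ii).* Put $\pi(s)=s^TJ_*s$. Then $\pi(\hat s)=\xi^TJ_*\xi$, which is not identically zero because $n\ge2$. Suppose that $\pi(\hat s)\ne0$. Both $y_0/\varepsilon$ and $z_0/\varepsilon$ tend to $J_*\hat s$, so the denominators in (5.1) are comparable in modulus to $\varepsilon^2$.

The correction in (5.1) is smooth in $(s_0,y_0,z_0)$ where its denominators are nonzero. It is homogeneous of degree zero and vanishes when $y_0=z_0$. Since $y_0-z_0=F(x_1)=O(\varepsilon^m)$, we get $B_1-B_0=O(\varepsilon^{m-1})$. Furthermore, $v^Ty_0$ and $v^Tz_0$ are $O(\varepsilon^m)$, so

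$$v^T(B_1-B_0)v=O(\varepsilon^{2m-2})=o(\varepsilon^{m-1}).$$

Thus $(B_1-J_*)/\varepsilon^{m-1}$ is bounded, and $\psi^TB_1v/\varepsilon^{m-1}$ tends to $\beta_1:=\beta_0$. At $(v,0)$ this equals $m>1$.

*The second step.* In both cases, where $\tau_1\beta_1\ne0$, another application of (6.1) gives

$$u_2=O(\varepsilon^m),\qquad\rho_2=\hat\rho+o(1),\qquad\hat\rho=1-\tau_1^{m-1}/\beta_1.$$

Define the open set

$$W=\{(\xi,H):\ \beta_0\ne0,\ \tau_1\ne0,\ \pi(\hat s)\ne0,\ \beta_1\ne0,\ \hat\rho\in G\}.$$

The first four conditions exclude zero sets of nonzero rational functions, which have measure zero. The rational function $\hat\rho$ has a limit in $(0,1)$ at $(v,0)$. It is therefore not identically equal to any element of $\mathbb R\setminus G$. That set is countable by Lemma 3.1(b), so the last condition also excludes a set of measure zero.

On a compact $W_0\subset W$ and for small $\varepsilon$, the numbers $a_1,a_2$ are uniformly bounded and $\rho_2$ lies in a compact subset of $G$. Also $t_1\to0$ and $B_1\to J_*$, and $E_1\to E_*$ in case (i). Lemma 4.1 or Lemma 5.1, applied from index 1, proves convergence at the secant rate.

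For the last assertion take $\mathcal H=\{0\}$. Compact subsets of $W$ fill the unit ball up to arbitrarily small measure. Scaling by $\varepsilon$ gives density one. $\square$

## 7. Necessity of the restrictions

A theorem at singular roots cannot allow all $(x_0,E_0)$ near $(x_*,E_*)$. For the secant method on $F(t)=t^2$, we have $f(\rho)=1/(1+\rho)$, and $\bar\rho=-(1+\sqrt5)/2$ is a fixed point. The choice $B_0=t_0/(1-\bar\rho)$ gives $t_k=\bar\rho^{\,k}t_0$, which diverges however small $t_0\ne0$ is.

Nor can Assumption 5 be replaced by the asymptotic secant condition (2.25) of [13]. Newton's method satisfies that condition, and its factor on $t^2$ is $1/2\ne r_2$.

For the remaining restrictions we use an estimate for Broyden's update, $B_{k+1}=B_k+F(x_{k+1})s_k^T/|s_k|^2$.

**Theorem 7.1.** *Let Assumption 1 hold. Suppose that Broyden's method is well defined and $|e_{k+1}|\le r|e_k|$ for all $k$, where $r<1$. Then, for every $\chi\in\mathbb R^n$,*

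$$|\chi^T(B_0e_0-F(x_0))|\le\frac1{1-r}\sum_{k\ge1}|\chi^TF(x_k)|.$$

*Proof.* By the secant equation and the update formula,

$$B_{k+1}e_{k+1}-F(x_{k+1})=B_{k+1}e_k-F(x_k)=B_ke_k-F(x_k)+\frac{s_k^Te_k}{|s_k|^2}F(x_{k+1}).$$

The matrices are bounded by Lemma 2.1, so $B_ke_k-F(x_k)\to0$. Sum the identity and use $|s_k|\ge(1-r)|e_k|$. If the iteration reaches $x_*$, the same argument applies with a finite sum. $\square$

*The shape of the region.* Let $F(t,u)=(t^m,u)$, with an integer $m\ge2$ and $p=m-1$. Take $|u_0|\le t_0$ and

$$B_0=\begin{pmatrix}mt_0^{m-1}&\delta_0\\0&1\end{pmatrix},\qquad\delta_0\ge t_0^{m-1}.$$

Then (4.4) holds for $K\ge m$, and $\Delta_0=O(\delta_0)$. If $|e_{k+1}|\le r|e_k|$ for all $k$, Theorem 7.1 with $\chi=(1,0)^T$ gives

$$\delta_0|u_0|\le\big[m-1+2^m(1-r)^{-2}\big]t_0^m.$$

In this example, therefore, (4.3) is necessary for (4.5), apart from the value of $\gamma$.

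*The rank conditions.* Suppose that $J_*v=0$ and (2.2) holds, but that $\dim\ker J_*\ge2$ or $d\in\operatorname{range}J_*$. In either case there is $\chi\ne0$ with $\chi^TJ_*=0$ and $\chi^Td=0$.

Start Broyden's method at $x_0=x_*+t_0v$, and suppose that (4.5) holds with $r$ and $K_1$ independent of $t_0$. Estimate (2.4) does not use the rank conditions, and gives

$$|\chi^TF(x_k)|\le|\chi|\big(\omega(t_0)+LK_1t_0^p\big)r^{mk}t_0^m.$$

By Theorem 7.1, $\chi^TB_0v=o(t_0^{m-1})$. The vector $B_0v/t_0^{m-1}$ must thus approach the hyperplane $\chi^\perp$ as $t_0\to0$. It cannot range over a fixed open set, as it does in Theorem 4.2 for large $K$. In this sense both rank conditions in Assumption 6 are necessary.
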